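# The Exact ε-Free Convergence Rate of Adam: How Far the Sign-like Descent Perspective Can Go

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. (2025) analyze Adam as a sign-like method and announce the rate $T^{-1/4}$, with no dependence on the dimension $d$ or the stability parameter $\epsilon$. We determine, up to logarithmic factors in $T$, the best rate that an $\epsilon$-free analysis of Adam can give. For smooth objectives and bounded variance, with $\gamma,\beta_1,\beta_2$ all tuned optimally, it is
$$\min\{d^{1/3}T^{-1/6},\ d^{3/14}T^{-1/7}\}.$$
Under their dense-gradient condition it is
$$\min\{d^{1/9}T^{-1/6},\ T^{-1/7}\}.$$
Thus no tuning attains $T^{-1/4}$ uniformly in $\epsilon$, already in dimension four. The best rate free of both $d$ and $\epsilon$ is $T^{-1/7}$. The lower bounds cover every learning rate and every pair of momentum coefficients, and the matching upper bounds have no logarithms. We also show that $\beta_1=\beta_2$ is rate-optimal in high dimension and polynomially suboptimal in fixed dimension.

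## 1 Introduction

Given stochastic gradients $g_t=\nabla f(x_t;\zeta_t)$, Adam (Kingma and Ba, 2015) computes
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\gamma\frac{m_t}{\sqrt{v_t}+\epsilon}. \tag{1}
$$

The constant $\epsilon$ is meant only to prevent division by zero. Yet the standard proofs of the rate $T^{-1/4}$, which is optimal among first-order methods (Arjevani et al., 2023), depend on it or on a substitute. The bounds of Défossez et al. (2022) and Hong and Lin (2024) contain $\ln(1/\epsilon)$. Wang et al. (2023) allow $\epsilon=0$ and pay $\ln(1/v_0)$ instead. Li, Rakhlin and Jadbabaie (2023) pay a power of $1/\epsilon$. Li, Dong and Lin (2025) set the stabilizer at the noise level of one coordinate.

Sign descent with momentum needs no such constant and converges at rate $T^{-1/4}$ (Sun et al., 2023). Peng et al. (2025) transfer that analysis to Adam by writing its update as $u_t\circ\mathrm{Sign}(m_t)$, where $u_t=|m_t|/(\sqrt{v_t}+\epsilon)$. Their final bound displays neither $\epsilon$ nor, for dense gradients, a factor growing with $d$. It does, however, divide by a lower bound on $\mathbb E u_t$. This leaves open which rate holds uniformly in $\epsilon$ once every trajectory-dependent quantity is removed. We answer that question.

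**Table 1.** Rates for the average gradient norm with finite-variance noise. Dimension factors in earlier results are omitted.

| Reference | Kind of result | Rate |
|---|---|---|
| Défossez et al. (2022) | upper bound containing $\ln(1/\epsilon)$ | $\tilde O(T^{-1/4})$ |
| Li, Dong and Lin (2025) | upper bound for tuned $\epsilon$ | $O(T^{-1/4})$ |
| Kim and Fan (2026) | lower bound for every tuning | $\Omega(T^{-1/4})$ |
| **Corollary 3.3** | $\epsilon$-free, best tuning | $\tilde\Theta(\min\{d^{1/3}T^{-1/6},d^{3/14}T^{-1/7}\})$ |
| **Corollary 3.3** | the same, dense gradients | $\tilde\Theta(\min\{d^{1/9}T^{-1/6},T^{-1/7}\})$ |

Our contributions are the following.

- We prove an $\epsilon$-free lower bound for all $\gamma>0$ and $\beta_1,\beta_2\in[0,1)$. To our knowledge, it is the first lower bound under standard smoothness and bounded variance that covers all these tunings and is polynomially above $T^{-1/4}$.
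- We match it in both $T$ and $d$. The upper bound needs neither bounded gradients nor any hypothesis on $u_t$.
- We give optimal hyperparameters and locate the dimension at which equal momentum coefficients become optimal.

## 2 Preliminary

### 2.1 Notation

Products, quotients and square roots of vectors are coordinatewise, and $x^{(j)}$ is the $j$-th coordinate. We write $\mathbb E_t$ for expectation given the history before step $t$, and put
$$a=1-\beta_1,\qquad b=1-\beta_2,\qquad \Lambda=\ln T.$$
The letter $C$ denotes absolute constants. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if this holds in both directions. We write $X\preceq Y$ for $X\le\Lambda^CY$. Throughout, $T$ exceeds a sufficiently large absolute constant.

### 2.2 Details of Adam

We run (1) for $t=1,\dots,T$ with $m_0=v_0=0$ and i.i.d. samples $\zeta_t$. As in Peng et al. (2025), there is no bias correction and the hyperparameters are constant during a run. They may depend on $T$ and $d$. Set
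$$s_t=\sqrt{v_t}+\epsilon,\qquad h_t=\frac{m_t}{s_t},\qquad \mathrm{Err}_p=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|_p,$$
where $F=\mathbb Ef(\cdot\,;\zeta)$.

### 2.3 Assumptions and Conditions

Let $\mathcal P_d$ be the class of problems on $\mathbb R^d$ that satisfy the following.

**Assumption A** [Initial Gap]. $F(x_1)-\inf F\le1$.

**Assumption B** [Smoothness]. $\|\nabla F(x)-\nabla F(y)\|_2\le\|x-y\|_2$ for all $x,y$.

**Assumption C** [Bounded Variance]. For all $x$, $\mathbb E\nabla f(x;\zeta)=\nabla F(x)$ and $\mathbb E\|\nabla f(x;\zeta)-\nabla F(x)\|_2^2\le1$.

Multiplying $f$ and $\epsilon$ by the same positive constant leaves the iterates unchanged, so other fixed values of these three bounds give the same rates. Our lower bounds also apply to the larger classes defined by $(L_0,L_1,q)$-smoothness and $p$-affine variance.

**Condition D** [Dense Gradients]. $\|\nabla F(x)\|_1\ge\frac{\sqrt d}{4}\|\nabla F(x)\|_2$ for all $x$.

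This is Condition 3 of Peng et al. with $C_1\le4$, imposed at every point. We treat two settings together through a parameter $\chi$.

- In the **general setting**, the class is $\mathcal P_d$ and $\chi=d$.
- In the **dense setting**, the class consists of the problems in $\mathcal P_d$ that satisfy Condition D, and $\chi=1$.

In either setting, the optimal $\epsilon$-free error is
$$\mathcal E(T,d)=\inf_{\gamma>0,\ \beta_1,\beta_2\in[0,1)}\ \ \sup_{0<\epsilon\le d^{-1/2}}\ \ \sup_{\text{problems}}\ \mathrm{Err}_2 .$$
The endpoint $d^{-1/2}$ is the noise level per coordinate. Any smaller positive endpoint gives the same results.

## 3 Main Result

Define
$$\mu_1=\Big(\frac{d^{2/3}\chi^{4/3}}{T}\Big)^{1/6},\qquad \mu_2=\Big(\frac{\chi^{3/2}}{T}\Big)^{1/7},\qquad \mu=\min\{\mu_1,\mu_2\}.$$

**Theorem 3.1 (Lower bound for every tuning).** *In either setting, let $d\ge4$ and $T\ge\chi^{3/2}$. For every $\gamma>0$, every $\beta_1,\beta_2\in[0,1)$ and every sufficiently small $\epsilon>0$, some problem in the class satisfies*
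$$\mathrm{Err}_2\ge\mu/\Lambda^{C}.$$
*If $\beta_1=\beta_2$, the same holds with $\mu_2$ in place of $\mu$.*

**Theorem 3.2 (Upper bound uniform in $\epsilon$).** *Let $\Lambda/T\le b\le\min\{a,1/2\}$, put $R=\sqrt{a/b}$, and suppose $\gamma R\sqrt d\le1$. Define*
$$P=\frac1{\gamma T}+\gamma dR^2+a\sqrt d+\min\{d\sqrt b,\sqrt{da}\},\qquad B=\frac{\gamma R\sqrt d}{a}+\sqrt a+\frac1{\sqrt{aT}}.$$
*For every problem in $\mathcal P_d$ and every $0<\epsilon\le d^{-1/2}$,*
$$\mathrm{Err}_2\lesssim\sqrt P+P+B,\qquad \frac{\mathrm{Err}_1}{\sqrt d}\lesssim\sqrt{\frac P{\sqrt d}}+\frac P{\sqrt d}+B.$$

The two theorems match.

**Corollary 3.3 (The exact $\epsilon$-free rate).** *In either setting, for $d\ge4$ and $T\ge\chi^{3/2}$,*
$$\mu/\Lambda^C\le\mathcal E(T,d)\le C\mu.$$
*The upper bound is attained with $\gamma=\sqrt{\chi/d}\,/(\mu^2T)$ and the following coefficients.*

***Regime 1: Long horizon,** $T\ge d^{14/3}\chi^{1/3}$. Here $\mu=\mu_1$. Take*
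$$1-\beta_1=\frac{\mu^2}{d^{1/3}\chi^{2/3}},\qquad 1-\beta_2=\frac{\mu^4}{d\chi}.$$

***Regime 2: High dimension,** $T\le d^{14/3}\chi^{1/3}$. Here $\mu=\mu_2$. Take*
$$1-\beta_1=1-\beta_2=\mu^4/\chi.$$

*The dense-setting bounds also hold for $\mathrm{Err}_1/\sqrt d$ over all of $\mathcal P_d$.*

**Corollary 3.4 (Rates free of both $d$ and $\epsilon$).** *In the dense setting, $\sup_d\mathcal E(T,d)=\tilde\Theta(T^{-1/7})$. The upper bound is attained by $\beta_1=\beta_2=1-T^{-4/7}$ and $\gamma=d^{-1/2}T^{-5/7}$. In the general setting, $\sup_d\mathcal E(T,d)\ge\Lambda^{-C}$.*

**Finding 1.** Adam does not inherit the guarantee of sign descent. This is consistent with the inequality in Corollary 3.3 of Peng et al., which has a term proportional to $R_0/(\bar vT^{1/4})$, where
$$R_0=\frac{a}{\sqrt{b(1-\beta_1^2/\beta_2)}},\qquad \bar v\le\min_t\mathbb Eu_t^{(j)}.$$
At the first step $u^{(j)}\le a/\sqrt b$, so $R_0/\bar v\ge(2a)^{-1/2}$. Their choice $a\asymp T^{-1/2}$ therefore keeps that term bounded away from zero.

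**Finding 2.** Factors such as $\ln(1/\epsilon)$ cannot be removed from a $T^{-1/4}$ bound over $\mathcal P_d$. In fixed dimension, uniformity in $\epsilon$ changes the exponent from $1/4$ to $1/6$.

**Finding 3.** With $\beta_1=\beta_2$, the optimal rate is $\tilde\Theta(\mu_2)$. Equal coefficients are thus optimal up to logarithms when $T\le d^5$ in the general setting, and when $T\le d^{14/3}$ in the dense setting. In fixed dimension they give exponent $1/7$ instead of $1/6$.

**Finding 4.** The scaling $\gamma\propto d^{-1/2}$ recommended by Peng et al. does attain the best dimension-free rate. The powers of $T$ that accompany it differ from theirs.

## 4 Proof Sketch

**Lower bound.** One block of coordinates, the *load*, carries a gradient of size $\mu$ together with unit noise. The noise enlarges its denominator, so it moves slowly. Other coordinates receive small gradients and move quickly, because Adam is scale invariant as $\epsilon\to0$. We use their motion to keep the load from running out of objective value.

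Let $n_i\approx\min\{T,1/(1-\beta_i)\}$ be the two memory lengths. Let $\Gamma$ be the effective step size of the load. A block with tiny, geometrically growing gradients, the *clock*, moves at speed $w=\Gamma\sqrt{\chi n_2/n_1}$. Five constructions show that, up to logarithms, an error below $\mu$ requires all of the following.

| Construction | Requirement |
|---|---|
| The load alone | $\Gamma\mu^2T\ge1$ |
| Interpolation along long clock steps | $w\le\mu$ and $n_1\le n_2$ |
| An oscillating gradient that momentum averages away | $\chi n_1n_2\le\mu^6T^2$ |
| A staircase that the clock climbs between queries | $w^2\le\Gamma\mu^2$ |
| A ratchet driven uphill by skewed noise | $n_1\ge\chi/\mu^4$ or $n_2\ge d\chi/\mu^4$ |

If the first alternative in the last row holds, rows two and three give $T\ge\chi^{3/2}\mu^{-7}$. If the second holds, rows one, three and four give $T\ge d^{2/3}\chi^{4/3}\mu^{-6}$.

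**Upper bound.** We replace the lower bound on $u_t$ by the pathwise inequality
$$\sum_t\langle g_t,h_t\rangle\ge\frac12\sum_t\|u_t\circ m_t\|_1 .$$
Smoothness controls the part of the left side that comes from the true gradient. The noise part is usually bounded by a logarithmic potential, which introduces $\ln(1/\epsilon)$. We start that potential only when a coordinate first receives a gradient larger than $(dT)^{-1/2}$. Before then, the conditional probabilities of this event have expected sum at most one, which controls the noise directly. This bounds $m_t$, and a tracking estimate then bounds $\nabla F(x_t)$.

## 5 Conclusion

Uniformly in $\epsilon$, optimally tuned Adam has exponent $1/6$ in each fixed dimension $d\ge4$. With dense gradients, its best dimension-free exponent is $1/7$. Neither can be improved by another proof technique or another choice of the three hyperparameters.

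# Appendix

**Limitations.** The threshold on $\epsilon$ in Theorem 3.1 depends on $T$, $d$ and the tuning, and can be exponentially small in $T$. The theorem limits guarantees that are uniform in $\epsilon$. It does not predict slow training at $\epsilon=10^{-8}$. We do not impose Conditions 1 and 2 of Peng et al. They note that the first is unnecessary under bounded variance. The second, i.i.d. update magnitudes, is not claimed for our hard instances. Bias correction, time-varying hyperparameters, lower bounds for $d\le3$ and the exact logarithmic factors are not treated.

## A Related Work

**Lower bounds for Adam.** Reddi et al. (2018) use rare large gradients to make Adam with fixed coefficients move uphill. Crawshaw and Liu (2025) prove lower bounds for AdaGrad variants under relaxed smoothness. Kim (2026) shows that second-moment memory slows Adam under a restriction on the learning rate.

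Two recent papers are closest to ours. Kim and Fan (2026) cover all predictable scalar tunings under coordinatewise assumptions. Jin et al. (2026) find sharp rates for fixed $\beta_1$, $\beta_2=1-1/T$ and $v_0>0$. Both separate Adam from optimal methods under heavy tails, and both give the classical exponent at finite variance.

Our constructions share devices with these papers. Kim and Fan use a control coordinate that climbs to offset the descent of others, with its bias repaired by an outcome of probability about $1/T$. Jin et al. store objective value on a staircase, using skewed shocks and cooldown periods. Fitting a function to a prescribed trajectory is also an established method (Drori and Shamir, 2020), which Toint (2023) applies to Adam. The additional ingredients here are the geometric clock, the oscillating pair of blocks, and a ratchet that shares the variance budget among coordinates for general momentum.

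**Upper bounds.** The closest $\epsilon$-free result is that of Liu (2026). For $\beta_1=\beta_2$ and a randomly scaled learning rate, it gives rate $T^{-2/13}$ for a relaxed stationarity measure on nonsmooth problems. Regime 2 can be viewed as a smooth counterpart without that randomization. Orvieto and Gower (2025) give empirical support for equal coefficients.

In our proof, the quantity $m^2/(\sqrt v+\epsilon)$ is the kinetic part of the Lyapunov function of Barakat and Bianchi (2021). The logarithmic potential is as in Défossez et al. (2022). The tracking decomposition is as in Cutkosky and Mehta (2020) and Peng et al. (2025). Our denominator estimate has the same form as one in Kim and Fan (2026).

## B Theoretical Analysis

Unmarked norms are Euclidean.

### B.1 Useful Lemmas

A *script* supplies vectors $g_1,\dots,g_T$ to Adam, started at $x_1=0$. At each step it draws one of finitely many outcomes, with a law that may depend on the whole history. The first lemma turns a slightly biased script into a problem with i.i.d. samples.

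**Lemma B.1 (Realization).** *Let $K\ge1$ and $U:\mathbb R^{d-1}\to\mathbb R$. Suppose that $U$ and a script, run with stabilizer $\epsilon$, satisfy the following.*

1. *$\|\nabla U\|\le K$ everywhere, and $\nabla U$ is $K$-Lipschitz.*
2. *$\mathbb E_t\|g_t-\nabla U(x_t)\|^2\le K^2$ and $\|\mathbb E_tg_t-\nabla U(x_t)\|\le K/\sqrt T$.*
3. *With probability at least $1/2$, both $\min_{t\le T}U(x_t)\ge U(0)-K$ and $\frac1T\sum_t\|\nabla U(x_t)\|\ge\mu/K$.*

*Then Adam with stabilizer $\epsilon/(2K)$ has $\mathrm{Err}_2\ge\mu/(8K^2)$ on some problem in $\mathcal P_d$. At every point, $\nabla F$ is a nonnegative multiple of $(\nabla U,0)$.*

**Proof.** Subtract $U(0)$ from $U$, and divide $U$, $g_t$ and $\epsilon$ by $2K$. The iterates do not change. Let $\Phi(u)=u$ for $u\ge-1/2$, and extend it by $\Phi'(u)=\max\{0,u+3/2\}$ for $u\le-1/2$. Put $F=\Phi\circ U$, independent of the $d$-th coordinate. Then $F(0)=0$ and $F\ge-1$, and $\nabla F$ has Lipschitz constant at most $1/2+1/4$.

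We use the $d$-th coordinate to separate histories. For fixed $m$ and $v$, the map
$$g\mapsto\frac{\beta_1m+ag}{\sqrt{\beta_2v+bg^2}+\epsilon}$$
is continuous and takes different values at $g$ and $-g$ when $g\neq0$. It therefore takes infinitely many values on $|g|\le1/(4\sqrt T)$. Go through the finitely many nonempty histories in order of length. For each, choose the $d$-th entry of its latest vector in this interval so that the resulting iterate differs from $x_1$ and from all iterates assigned so far.

Distinct histories $\alpha$ now have distinct iterates $x_\alpha$. The second moment in condition 2 is at most $5/16$, and the squared bias is at most $5/(16T)$.

Let $\pi_0=1/(2T)$. For each history $\alpha$ of length $t-1<T$ with $U(x_\alpha)\ge-1/2$, define a random vector $\xi_\alpha$ as follows.

- With probability $1-\pi_0$, draw $g_t$ from the script and set $\xi_\alpha=g_t-\nabla F(x_\alpha)$.
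- With probability $\pi_0$, set $\xi_\alpha=-\frac{1-\pi_0}{\pi_0}\big(\mathbb E_tg_t-\nabla F(x_\alpha)\big)$.

Then $\mathbb E\xi_\alpha=0$ and $\mathbb E\|\xi_\alpha\|^2\le5/16+10/16<1$. Let $\zeta=(\xi_\alpha)_\alpha$ have independent components, let $\omega(s)=(1-s^2)_+^2$, and put
$$f(x;\zeta)=F(x)+\sum_\alpha\omega\big(\|x-x_\alpha\|/\varrho\big)\,\langle\xi_\alpha,x-x_\alpha\rangle,$$
with $\varrho$ small enough that the supports are disjoint.

The gradient of the $\alpha$-th summand is a symmetric matrix applied to $\xi_\alpha$. Its eigenvalues are $\omega(s)$ and $\omega(s)+s\omega'(s)$ at $s=\|x-x_\alpha\|/\varrho$. Both lie in $[-1,1]$, so Assumption C holds everywhere. At $x_\alpha$ the matrix is the identity.

With probability $(1-\pi_0)^T\ge1/2$, independently of the script, no exceptional outcome is drawn. The run then follows the script as long as $U\ge-1/2$. Condition 3 gives $\mathrm{Err}_2\ge\frac14\cdot\frac{\mu}{2K^2}$. ∎

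**Lemma B.2 (Whitney extension; Stein, 1970, Chapter VI, Theorem 4).** *Let $p_1,\dots,p_T\in\mathbb R^2$ be distinct. Suppose $U_t\in\mathbb R$ and $\ell_t\in\mathbb R^2$ satisfy $|U_t|,\|\ell_t\|\le K$ and, for all $s,t$,*
$$\|\ell_s-\ell_t\|\le K\|p_s-p_t\|,\qquad |U_s-U_t-\langle\ell_t,p_s-p_t\rangle|\le K\|p_s-p_t\|^2.$$
*Then some $U\in C^1(\mathbb R^2)$ has $U(p_t)=U_t$ and $\nabla U(p_t)=\ell_t$, with $\nabla U$ bounded by $CK$ and $CK$-Lipschitz.*

**Blocks.** Let $d_0=\lfloor d/4\rfloor\ge d/7$. Put $r=1$ in the general setting and $r=d_0$ in the dense setting, so that $d_0/r\asymp\chi$. Among the first $d-1$ coordinates, choose disjoint blocks $\mathcal Y,\mathcal Z,\mathcal Z'$ of sizes $d_0,r,r$. Unused coordinates receive zero.

To *feed* a scalar $g$ to a block of size $l$ is to give each of its coordinates $g/\sqrt l$. The block's *position* is the sum of its coordinates divided by $\sqrt l$. We denote the three positions by $y,z,z'$. When $\mathcal Z$ is fed $g_1,g_2,\dots$,
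$$z_{t+1}=z_t-\frac{\eta M_t}{\sqrt{V_t}+\epsilon'},\qquad M_t=\sum_{i\le t}\beta_1^{t-i}g_i,\qquad V_t=\sum_{i\le t}\beta_2^{t-i}g_i^2, \tag{2}$$
where $\eta=\gamma a\sqrt{r/b}$ and $\epsilon'=\epsilon\sqrt{r/b}$. For $\mathcal Y$, both $\eta$ and $\epsilon'$ are multiplied by $\sqrt{d_0/r}$.

Define
$$n_i(t)=\sum_{l=0}^{t-1}\beta_i^l,\quad n_i=n_i(T),\quad \Gamma=\frac{\eta n_1}{\sqrt{n_2}},\quad w_t=\eta\sqrt{\chi n_1(t)},\quad w=w_T=\Gamma\sqrt{\frac{\chi n_2}{n_1}}.$$
For $t\le T$, the geometric sums satisfy
$$\tfrac12\min\Big\{t,\frac1{1-\beta_i}\Big\}\le n_i(t)\le\min\Big\{t,\frac1{1-\beta_i}\Big\},\qquad n_i(t)\ge\frac tTn_i,\qquad \sum_{l=0}^{t-1}\beta_1^{2l}\ge\frac{n_1(t)}2. \tag{3}$$
In particular,
$$n_2(t)^{-1/2}\lesssim n_2^{-1/2}+t^{-1/2}. \tag{4}$$

**Lemma B.3 (Clock).** *For sufficiently small $\epsilon$, there is a deterministic feed of $\mathcal Y$ with $|g_t|\le1/T$ and $y_{t+1}-y_t\gtrsim w_t$ for all $t\le T$.*

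*If $\beta_1^2>\beta_2T^{20/T}$ and $\eta\ge T^{-2}$, there is also a deterministic feed with $|g_t|\le1/T$ for which $y_t$ is strictly increasing and $y_{t+1}-y_t\ge1$ for $T/2\le t\le T$.*

**Proof.** Put $\varrho=\max\{\beta_1,1/2\}$ and $g_t=-\varrho^{T-t}/T$. Then
$$\frac{-M_t}{\sqrt{V_t}}\ge\frac{\sum_{l<t}(\beta_1\varrho)^l}{(\sum_{l<t}\varrho^{2l})^{1/2}}.$$
For $\beta_1\ge1/2$, this is at least $\sqrt{n_1(t)/2}$. For $\beta_1<1/2$, it is at least $\sqrt{3/4}$, while $n_1(t)\le2$. Taking $\epsilon$ small proves the first claim.

For the second claim, feed $-1/T$ once and zero afterwards. As $\epsilon\to0$, the $t$-th step tends to a limit, possibly infinite, of at least $\eta T^{10(t-1)/T}$. For $t\ge T/2$, this is at least $T^2$. ∎

**Lemma B.4 (Load).** *Feed $\mathcal Z$ independent signs $\pm1$ of mean $\mu\le1$. With probability at least $1-1/T$, for all $s\le T$,*
$$-\mu z_{s+1}\le2\mu^2A_s+C\Lambda^{3/2}(\Gamma+w),\qquad A_s:=\eta\sum_{t\le s}\frac{n_1(t)}{\sqrt{n_2(t)}}\lesssim\Gamma(s+n_2).$$

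**Proof.** Here $V_t=n_2(t)$ is deterministic. Thus $-z_{s+1}=\sum_ic_ig_i$, with deterministic $c_i\ge0$ and $\sum_ic_i\le A_s$. By (4) and Cauchy–Schwarz,
$$c_*:=\max_ic_i\lesssim\Gamma+\eta\sum_{l<T}\frac{\beta_1^l}{\sqrt{l+1}}\lesssim\Gamma+w\sqrt\Lambda.$$
By Hoeffding's inequality, $\sum_ic_i(g_i-\mu)\le2\sqrt{\Lambda c_*A_s}$ except with probability $T^{-2}$. Now use $2\mu\sqrt{\Lambda c_*A_s}\le\mu^2A_s+\Lambda c_*$ and a union bound over $s$. Finally, (4) gives $A_s\lesssim\Gamma(s+\sqrt{sn_2})\lesssim\Gamma(s+n_2)$. ∎

In the next lemma, the coordinates of $\mathcal Y$ are driven separately.

**Lemma B.5 (Ratchet).** *Suppose $\beta_1^2\le\beta_2T^{20/T}$. Let $\tau\ge\Lambda^4/a$ be an integer, and suppose $n:=\max\{\tau,1/b\}\le T$. Let $\theta>0$ and $\epsilon\le\theta/T$. There are $\lambda\asymp\gamma\sqrt{\tau n}$, a function $\Psi(x)=\sum_{j\in\mathcal Y}\psi(x^{(j)})$ with $\Psi(0)=0$, and a script on $\mathcal Y$, with the following properties.*

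1. *$0\le\psi'\le\theta$, and $\psi'$ is $(2\theta/\lambda)$-Lipschitz.*
2. *$\|\mathbb E_tg_t-\nabla\Psi(x_t)\|\le\theta\sqrt d/T^2$ and $\mathbb E_t\|g_t-\nabla\Psi(x_t)\|^2\lesssim\theta^2\tau(1+d\tau/n)$.*
3. *With probability at least $1-1/T$, for all $t\le T$,*
$$\Psi(x_t)\ge d_0\theta\lambda\Big(\frac{t}{6\Lambda n}-15\Lambda\Big).$$

**Proof.** Let $\lambda=c\gamma\sqrt{\tau n}$, where the absolute constant $c\le1$ is fixed in Step 4. Let $\psi(0)=0$, and let $\psi'$ have period $2\lambda$. It vanishes on $[0,\lambda]$ and is a symmetric tent of height $\theta$ on $[\lambda,2\lambda]$. We call the intervals $[2i\lambda,(2i+1)\lambda]$ *flats*. Claim 1 holds, and $\psi(x)\ge\theta x/4-\theta\lambda/2$.

*The script.* Let $J=\lceil5\Lambda n/\tau\rceil$ and $N=J\tau\in[5\Lambda n,6\Lambda n]$. Coordinate $j$ waits at zero for $(j\bmod J)\tau$ steps and then performs rounds of $N$ steps. Each round consists of a *sprint* followed by a *rest*. We suppress the index $j$.

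During a sprint, the planned gradient is
$$\hat g_t=-\theta+2\tau\big(\psi'(x_t)+\theta\big)I_t,$$
where the $I_t$ are Bernoulli variables of mean $1/(2\tau)$, independent across times and coordinates. The sprint ends at the first *spike* $I_t=1$, or after $\tau$ steps. During a rest, $\hat g_t=\psi'(x_t)$.

Put $\delta=a\theta/T^2$. If $|\beta_1m_{t-1}+a\hat g_t|<\delta$, supply $g_t=-\beta_1m_{t-1}/a$, which makes $m_t=0$. Otherwise supply $g_t=\hat g_t$. Thus
$$|g_t-\hat g_t|\le\theta/T^2,\qquad m_t=0\ \text{ or }\ |m_t|\ge\delta,\qquad |g_t|,|m_t|,\sqrt{v_t}\le5\theta T.$$
The planned gradient is unbiased. Its variance is at most $8\theta^2\tau$ during a sprint and zero otherwise. At most $\lceil d_0/J\rceil\le1+d\tau/n$ coordinates sprint at once. This proves claim 2.

*Step 1: a speed limit.* Let $k=\lceil5\Lambda/a\rceil$. Then $k\le\min\{\tau/2,T/\Lambda\}$ and $5\theta T\beta_1^k\le\delta/2$. Also $\beta_1^i\le e^{10}\beta_2^{i/2}$ for $i\le k$. If $m_t\ne0$, then, taking $g_i=0$ for $i\le0$,
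$$\tfrac12|m_t|\le a\sum_{i<k}\beta_1^i|g_{t-i}|\le e^{10}a\sqrt{kv_t/b}.$$
Hence, for large $T$,
$$(k+1)\gamma\max_t|h_t|\le C\gamma\sqrt{\tau n/\Lambda}<\lambda. \tag{5}$$

*Step 2: a rest covers little distance.* Let $t_1$ be the last step of a sprint and $t_2$ the last step of its round. During the rest, $m_t\ge\min\{0,\beta_1m_{t-1}\}$. After $k$ steps we therefore have $m_t>-\delta$, and so $m_t\ge0$. From then on the coordinate does not move right.

If it lies in a flat at $k$ consecutive rest times, its momentum becomes zero and it stops for the remainder of the rest. By (5), it cannot cross a whole flat before this happens. Its remaining travel is thus at most $3\lambda$, and
$$\gamma\sum_{t=t_1}^{t_2}|h_t|\le4\lambda. \tag{6}$$

*Step 3: a rest resets the denominator.* We claim that
$$s_{t_2}\lesssim\theta\sqrt{\tau/n}, \tag{7}$$
with a constant independent of $c$. Since $t_2-t_1\ge4\Lambda/b$, we have $\beta_2^{t_2-t_1}v_{t_1}\le25\theta^2/T^2$. If $n=\tau$, then (7) follows from $|g_t|\le2\theta$ during the rest.

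Otherwise $n=1/b$ and $b\le\min\{a,1/2\}$. During the rest, $g_t^2\le\theta g_t+2\theta^2/T^2$. Therefore
$$v_{t_2}\le27\theta^2/T^2+b\theta\Sigma,\qquad \Sigma=\sum_{t=t_1+1}^{t_2}\beta_2^{t_2-t}g_t.$$
Substituting $ag_t=m_t-\beta_1m_{t-1}$ gives
$$a\Sigma=m_{t_2}+(\beta_2-\beta_1)\sum_{t=t_1+1}^{t_2-1}\beta_2^{t_2-1-t}m_t-\beta_1\beta_2^{t_2-1-t_1}m_{t_1}.$$
Here $0\le\beta_2-\beta_1\le a$ and $\beta_2^{t_2-1-t}|m_t|\le2|h_t|s_{t_2}$. By (5), (6) and $1/a\le k$,
$$\Sigma\lesssim s_{t_2}\lambda/\gamma\le s_{t_2}\sqrt{\tau n}.$$
Thus $s_{t_2}^2\lesssim\theta^2/T^2+\theta\sqrt{\tau/n}\,s_{t_2}$, which implies (7).

*Step 4: a sprint without a spike gains distance.* Before the first sprint $v=0$, and before each later sprint (7) holds. Until a spike occurs, the sprint adds at most $4\theta^2\min\{1,b\tau\}=4\theta^2\tau/n$ to $v$. From its $k$-th step until a spike, $m_t\le-\theta/2$.

Each such step moves right by at least $c_1\gamma\sqrt{n/\tau}$, where $c_1\in(0,1]$ is absolute and independent of $c$. Choose $c=c_1/80$. In a sprint without a spike, these steps gain at least $40\lambda$. By (5) and (6), the total leftward travel in any round is at most $5\lambda$.

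*Step 5: summing the rounds.* The sprints are independently free of spikes, each with probability at least $1/2$. Let $X_i$ count such sprints among the first $i$ rounds of all $d_0$ coordinates. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ we have $X_i\ge d_0(i/4-\Lambda)$ for all $i\le T$.

At time $t$, every coordinate has completed $i$ or $i+1$ rounds, where $i=\max\{0,\lfloor(t-1)/N\rfloor-1\}\ge t/N-2$. Hence
$$\sum_{j\in\mathcal Y}x_t^{(j)}\ge40\lambda X_i-5\lambda d_0(i+2)\ge d_0\lambda(5i-40\Lambda-10).$$
The lower bound on $\psi$ now gives claim 3. ∎

The last lemma serves the upper bound. Write $G_t=\nabla F(x_t)$ and $\xi_t=g_t-G_t$.

**Lemma B.6 (Noise correlation).** *Under the hypotheses of Theorem 3.2, $\|h_t\|_\infty\le R$ and $\sum_t\mathbb E\langle\xi_t,h_t\rangle\lesssim TP$.*

**Proof.** By Jensen's inequality and $\beta_1\le\beta_2$, we have $m_t^2\le a\sum_i\beta_1^{t-i}g_i^2\le R^2v_t$. This proves the first claim. Each step therefore has length at most one. Assumptions A and B give $\|G_1\|^2\le2$, so $\|G_t\|\le T+1$.

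Fix a coordinate $j$ and suppress its index. Let $\sigma_t^2=\mathbb E_t\xi_t^2$, so that $\sum_j\sigma_t^2\le1$. Let $t_*$ be the first time that $|g_t|>\iota:=(dT)^{-1/2}$, or $\infty$ if there is none. The event $\{t\le t_*\}$ is determined before step $t$.

*Times $t\le t_*$.* Let $p_t=\mathbb P_t(|g_t|>\iota)$, and let $g_t'$ be a conditionally independent copy of $g_t$. Splitting according to whether either copy exceeds $\iota$ in absolute value gives
$$\mathbb E_t|\xi_t|\le\mathbb E_t|g_t-g_t'|\le2\iota+2\sigma_t\sqrt{p_t}.$$
Also $\mathbb E\sum_{t\le\min\{t_*,T\}}p_t=\mathbb P(t_*\le T)\le1$. By Cauchy–Schwarz, these times contribute, over all coordinates, at most
$$2R(dT\iota+\sqrt{dT})=4R\sqrt{dT}\le2T\Big(\frac1{\gamma T}+\gamma dR^2\Big).$$

*Times $t>t_*$.* Put $\rho_t=bg_t^2/v_t$. Then $\rho_t\le\ln(v_t/(\beta_2v_{t-1}))$ and $v_{t_*}\ge1/(dT^2)$. Telescoping and Jensen's inequality give
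$$\mathbb E\sum_j\sum_{t>t_*}\rho_t\le d\ln\big(1+T^2\,\mathbb E\|v_T\|_1\big)+2dbT\lesssim dbT. \tag{8}$$

The quantity $\bar h_t=\beta_1m_{t-1}/(\sqrt{\beta_2v_{t-1}}+\epsilon)$ is determined before step $t$ and satisfies $|\bar h_t|\le|h_{t-1}|$. Moreover,
$$|h_t-\bar h_t|\le\frac{a|g_t|}{s_t}+|\bar h_t|\frac{\sqrt{v_t}-\sqrt{\beta_2v_{t-1}}}{s_t}\le\Big(\frac a{\sqrt b}+|h_{t-1}|\Big)\sqrt{\rho_t}.$$
Since $\mathbb E_t[\xi_t\bar h_t]=0$, Cauchy–Schwarz and (8) bound the contribution of these times by
$$C\sqrt{dbT}\,\Big(\frac{a^2T}b+\Xi\Big)^{1/2},\qquad \Xi=\mathbb E\sum_j\sum_{t>t_*}\sigma_t^2h_{t-1}^2. \tag{9}$$

Clearly $\Xi\le R^2T$. We claim that also $\Xi\lesssim dT$. This is immediate if $a<2b$. If $a\ge2b$, let $e_t=m_t^2/v_t\ge h_t^2$ for $t\ge t_*$. Then $e_{t_*}\le R^2$, and convexity gives
$$e_t\le\frac{\beta_1}{\beta_2}e_{t-1}+R^2\rho_t,\qquad 1-\frac{\beta_1}{\beta_2}\ge\frac a2.$$
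Hence $\sum_{t\ge t_*}e_t\le\frac2b(1+\sum_{t>t_*}\rho_t)$, and (8) proves the claim. Thus (9) is at most
$$CT\big(a\sqrt d+\min\{\sqrt{da},d\sqrt b\}\big).\qquad∎$$

### B.2 Proof of Theorem 3.1

The definition of $\mu$, together with $\chi\le d$ and $T\ge\chi^{3/2}$, gives
$$\mu\le1,\qquad \chi^{3/2}\mu^{-6}\le T\le\chi^{3/2}\mu^{-7}, \tag{10}$$
and
$$T\le d^{2/3}\chi^{4/3}\mu^{-6}. \tag{11}$$
We split all tunings into five cases, each of which assumes that the earlier ones do not apply. In each case we verify the hypotheses of Lemma B.1 with $K=\Lambda^C$, for all sufficiently small $\epsilon$.

**Case 1: $\Gamma\mu^2T\le1$.**

Take $U=\mu z$ and the script of Lemma B.4. By (10), $\Gamma\le1$ and
$$w\le\Gamma\sqrt{\chi T}\le\sqrt{\chi/(\mu^4T)}\le1.$$
Also $\mu^2A_T\lesssim\Gamma\mu^2T\le1$. With probability at least $1-1/T$, the value of $U$ thus never falls below $-\Lambda^C$. Its gradient has norm $\mu$, so Lemma B.1 applies.

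**Case 2: $w\ge\mu$ or $\beta_1^2>\beta_2T^{20/T}$.**

Since Case 1 fails, $\eta\ge\Gamma/n_1\ge T^{-2}$. Lemma B.3 provides a strictly increasing clock whose steps are $\gtrsim\mu$ for $t\ge t_0:=\lceil T/2\rceil$.

Feed $\mathcal Z$ the value $q_t=0$ for $t\le t_0$ and $q_t=\mu$ afterwards. Apply Lemma B.2 with $p_t=(y_t,z_t)$, $U_t=0$ and $\ell_t=(0,q_t)$. Its hypotheses hold with an absolute constant, because $\|p_s-p_t\|\gtrsim\mu$ whenever $s\ne t$ and $\max\{s,t\}>t_0$.

Along the run, the resulting function $U(y,z)$ has value zero and average gradient norm $\gtrsim\mu$. The only discrepancy between $g_t$ and $\nabla U$ is the clock feed, of norm at most $1/T$. Lemma B.1 applies.

*In the remaining cases,*
$$\Gamma\mu^2T>1,\qquad w<\mu,\qquad \beta_1^2\le\beta_2T^{20/T}.$$
The last inequality gives $\beta_2^l\ge e^{-20}\beta_1^{2l}$ for $l\le T/\Lambda$. By (3),
$$n_1\preceq n_2,\qquad \Gamma=w\sqrt{n_1/(\chi n_2)}\preceq1. \tag{12}$$

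**Case 3: $\chi n_1n_2\ge\mu^6T^2$.**

Here $n_1w=\Gamma\sqrt{\chi n_1n_2}\ge\Gamma\mu^3T>\mu$. By (10), $n_1n_2\ge T$, so (12) gives $n_2\ge16$. Set
$$H=\min\{\lceil\mu/w\rceil,\lfloor n_2/16\rfloor\}.$$
Since $1<\mu/w<n_1\preceq n_2$,
$$aH\le\frac H{n_1}\le\frac2{\Gamma\mu^2T}\le2,\qquad \frac\mu H\preceq w. \tag{13}$$

*The oscillation.* Let $\phi(u)=\sin^2(\pi u/2)$ on $[0,2]$ and $\phi=0$ on $[2,4]$. Extend $\phi$ with period $4$ to $u\ge0$ and by zero to $u<0$. With $t_0=\lceil T/2\rceil$, define
$$Q_t=\frac{\mu H}4\,\phi\Big(\frac{t-t_0}H\Big),\qquad q_t=Q_t-\beta_1Q_{t-1}=(Q_t-Q_{t-1})+aQ_{t-1}.$$
The function $\phi'$ is Lipschitz and bounded by $\pi/2$. Thus (13) gives
$$|q_t|\le\mu,\qquad |q_{t+1}-q_t|\lesssim\mu/H.$$
Over the first $H$ steps of each period of length $4H$, the sum of $q_t$ is at least $\mu H/4$. Since $4H\le T/4$, it follows that $\frac1T\sum_t|q_t|\gtrsim\mu$.

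Call a step *quiet* if $t\le t_0$ or if it is among the last $2H$ steps of a period. At quiet steps, $q_t=0$.

*The script.* Run the first clock of Lemma B.3 on $\mathcal Y$. At each quiet step, feed the same fresh uniform sign to both $\mathcal Z$ and $\mathcal Z'$. At other steps, feed them $q_t$ and $-q_t$.

The two blocks then have the same deterministic $V_t$, and their values of $M_t$ differ by $2Q_t$. Consequently $\Delta_t=z_t-z_t'$ is deterministic, with
$$\Delta_{t+1}-\Delta_t=-2\eta Q_t/S_t,\qquad S_t=\sqrt{V_t}+\epsilon'.$$

To bound $V_t$, divide the lags $0,\dots,t-1$ into consecutive groups of $4H$. Each complete group contains at least $2H$ quiet steps. Their weights in (2) sum to at least half the total weight of the next group. For $t\ge t_0$, therefore,
$$V_t\ge\tfrac12\big(n_2(t)-4H\big)\ge n_2/8.$$
Since all feeds have absolute value at most one, we also have $|V_{t+1}-V_t|\le1$. Hence, for $t\ge t_0$,
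$$1/S_t\lesssim n_2^{-1/2},\qquad |1/S_{t+1}-1/S_t|\lesssim n_2^{-3/2}. \tag{14}$$

*The objective.* Set $p_t=(y_t,\Delta_t)$, $\ell_t=(0,q_t)$, $U_1=0$ and
$$U_{t+1}=U_t+\tfrac12(q_t+q_{t+1})(\Delta_{t+1}-\Delta_t).$$
We have the identity
$$(q_t+q_{t+1})Q_t=(Q_{t+1}Q_t-Q_tQ_{t-1})+aQ_t(Q_t+Q_{t-1}).$$
Summation by parts, with (12)–(14), yields
$$|U_t|\lesssim\frac{\eta\mu^2H^2}{\sqrt{n_2}}\Big(1+\frac T{n_2}+\frac T{n_1}\Big)\preceq\Gamma\mu^2T\Big(\frac H{n_1}\Big)^2\le4.$$

Since $H^2\le2n_1n_2$, we have $|\Delta_{t+1}-\Delta_t|\lesssim\eta H/\sqrt{n_2}\lesssim w$. By (13) and the clock bound, there is $K\preceq1$ such that
$$|q_{t+1}-q_t|+|\Delta_{t+1}-\Delta_t|\le K(y_{t+1}-y_t)$$
for every $t$. Indeed, the left side vanishes for $t<t_0$, and $w_t\gtrsim w$ afterwards. Summing between any two times gives
$$|q_s-q_t|\le K|y_s-y_t|,\qquad |U_s-U_t-q_t(\Delta_s-\Delta_t)|\le K^2|y_s-y_t|^2.$$

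Lemma B.2 now supplies a function $U(y,z-z')$. Relative to its gradient, the script has bias at most $1/T$ and second moment at most $3$. Lemma B.1 applies.

*In the last two cases,* put $\tau_0=\chi/\mu^4$. By (10), (12) and the failure of Case 3,
$$\tau_0\le T^{2/3},\qquad n_1n_2<\mu^6T^2/\chi\le\tau_0^2,\qquad n_1\preceq\tau_0. \tag{15}$$

**Case 4: $w^2\ge\Gamma\mu^2$.**

Run the first clock on $\mathcal Y$ and the load on $\mathcal Z$. The case hypothesis and the arithmetic–geometric mean inequality give, respectively,
$$\frac{\mu^2\eta n_1(t)}{\sqrt{n_2}}\le w_t^2,\qquad \frac{\mu^2\eta n_1(t)}{\sqrt t}\le w_t^2+\frac{n_1}{\tau_0t}.$$
By (4), (12), (15) and Lemma B.4, there is an absolute constant $C_2$ such that, with probability at least $1-1/T$,
$$-\mu z_{s+1}\le C_2\sum_{t\le s}w_t^2+\Lambda^C\qquad\text{for all }s\le T.$$

On each interval $[y_t,y_{t+1}]$, let $\psi'$ be a symmetric tent of area $C_2w_t^2$. Let $\psi'=0$ elsewhere and $\psi(0)=0$. Since $y_{t+1}-y_t\gtrsim w_t$ and $w_t\le1$, the function $\psi'$ is bounded and Lipschitz with absolute constants. It vanishes at every $y_t$, so the clock has bias at most $1/T$.

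For $U=\mu z+\psi(y)$, the preceding event gives $U(x_t)\ge-\Lambda^C$ for all $t$. Also $\|\nabla U\|\ge\mu$. Lemma B.1 applies.

**Case 5: $w^2<\Gamma\mu^2$.**

This inequality says $\Gamma\chi n_2/n_1<\mu^2$. Since $\Gamma\mu^2T>1$, we obtain $n_2/n_1<\mu^4T/\chi$. Multiplying by the bound on $n_1n_2$ in (15) gives
$$n_2\le\mu^5T^{3/2}/\chi.$$
By (11), the right side is at most $d\tau_0$. By (10), it is at most $T^{5/6}$, and also at most $\chi^{5/4}\mu^{-11/2}\le\mu^2\tau_0^2T^{-1/14}$. The number $\tau_0$ satisfies the same three bounds. Thus $\bar n=\max\{n_2,\tau_0\}$ satisfies
$$\bar n\le\min\{d\tau_0,\ T^{5/6},\ \mu^2\tau_0^2T^{-1/14}\}. \tag{16}$$
The case hypothesis, (12) and (15) also give
$$\Gamma\mu^2\bar n\le\max\{n_1/\tau_0,\ n_1/n_2\}\preceq1. \tag{17}$$

Both $n_1$ and $n_2$ are below $T/2$. By (3), $n_1\asymp1/a$ and $n_2\asymp1/b$, so $\gamma\sqrt d\asymp\Gamma\sqrt\chi$.

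Apply Lemma B.5 with
$$\tau=\lceil\max\{\tau_0,\Lambda^4/a\}\rceil,\qquad \theta=\Lambda^{C_3}\frac{\sqrt{n/d}}{\tau},$$
where $C_3$ is a large absolute constant. Here $\tau_0\le\tau\preceq\tau_0$ and $n\preceq\bar n$, so $n\le T$ as required. Run the load on $\mathcal Z$ and take $U=\mu z+\Psi$. By (10) and (16),
$$\theta^2\tau\Big(1+\frac{d\tau}n\Big)\preceq\frac n{d\tau}+1\preceq1,\qquad \theta\sqrt d\preceq\mu T^{-1/28},\qquad \frac\theta\lambda\preceq\frac{\mu^6}{\Gamma\chi^2}\le\frac{\mu^8T}{\chi^2}\le1.$$
These estimates verify conditions 1 and 2 of Lemma B.1. For large $T$, they also give $\|\nabla\Psi\|\le\mu$ everywhere.

Finally,
$$d_0\theta\lambda\asymp\Lambda^{C_3}\,\Gamma\mu^2n\sqrt{\tau_0/\tau}.$$
Choose $C_3$ so that $d_0\theta\lambda/(6\Lambda n)\ge\Lambda\Gamma\mu^2$. By (17), $d_0\theta\lambda\preceq1$. Lemmas B.4 and B.5 then show that, with probability at least $1-2/T$, for all $t\le T$,
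$$U(x_t)\ge\Lambda\Gamma\mu^2t-C\Gamma\mu^2(t+n_2)-\Lambda^C.$$
By (17), this is at least $-\Lambda^{C}$ after enlarging $C$. Since $\|\nabla U\|\ge\mu$, Lemma B.1 applies.

**Condition D.** In the dense setting, all three blocks have size $d_0$. In Cases 1–4, $\nabla U$ is constant on each block and zero elsewhere, so $\|\nabla U\|_1\ge\sqrt{d_0}\|\nabla U\|_2$. In Case 5, $\|\nabla U\|_1\ge\sqrt{d_0}\,\mu$ and $\|\nabla U\|_2\le\sqrt2\,\mu$. Since $\sqrt{d_0/2}\ge\sqrt d/4$, the last statement of Lemma B.1 gives Condition D.

**Equal coefficients.** Inequality (11) was used only to obtain $n_2\le d\tau_0$. If $\beta_1=\beta_2$, then (15) already gives $n_2\le\tau_0$. The proof then needs only (10), which holds with $\mu_2$ in place of $\mu$. ∎

### B.3 Proof of Theorem 3.2

Write $\operatorname{Av}X_t=\frac1T\sum_t\mathbb EX_t$, and define the vector $W_t=m_t^2/s_t$, with $W_0=0$.

*Energy.* In each coordinate, $s_t\ge\sqrt{\beta_2}\,s_{t-1}\ge\beta_1s_{t-1}$. Hence
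$$a\,g_th_t=\frac{m_t^2-\beta_1m_tm_{t-1}}{s_t}\ge\frac{m_t^2-\beta_1^2m_{t-1}^2}{2s_t}\ge\frac{W_t-\beta_1W_{t-1}}2.$$
Summing gives $\sum_t\|W_t\|_1\le2\sum_t\langle g_t,h_t\rangle$. Assumptions A and B give
$$\operatorname{Av}\langle G_t,h_t\rangle\le\frac1{\gamma T}+\frac{\gamma dR^2}2.$$
Together with Lemma B.6, this yields
$$\operatorname{Av}\|W_t\|_1\lesssim P. \tag{18}$$

*Tracking.* Unrolling the momentum recursion gives
$$m_t-G_t=-\beta_1^tG_1+a\sum_{i=1}^t\beta_1^{t-i}\xi_i-\sum_{i=2}^t\beta_1^{t-i+1}(G_i-G_{i-1}).$$
We have $\|G_1\|^2\le2$ and $\|G_i-G_{i-1}\|\le\gamma R\sqrt d$, and the $\xi_i$ are martingale differences. Therefore
$$\operatorname{Av}\|m_t-G_t\|^2\lesssim\frac1{aT}+a+\frac{\gamma^2R^2d}{a^2}\le B^2. \tag{19}$$

*Denominators.* Define, coordinatewise,
$$\nu_t^2=b\sum_{i\le t}\beta_2^{t-i}(g_i-m_i)^2,\qquad \bar W_t=b\sum_{i\le t}\beta_2^{(t-i)/2}W_i.$$
Minkowski's inequality and $\beta_2^{(t-i)/2}s_i\le s_t$ give $s_t\le\epsilon+\nu_t+\sqrt{s_t\bar W_t}$. Thus
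$$s_t\le2\epsilon+2\nu_t+\bar W_t.$$
By (19) and Assumption C, $\operatorname{Av}\|\nu_t\|\lesssim1+B$. By (18) and $b/(1-\sqrt{\beta_2})\le2$, we have $\operatorname{Av}\|\bar W_t\|_1\lesssim P$. Since $\epsilon\le d^{-1/2}$,
$$\operatorname{Av}\|s_t\|_\infty\lesssim1+B+P,\qquad \operatorname{Av}\|s_t\|_1\lesssim\sqrt d\,(1+B)+P.$$

*Conclusion.* We have $\|m_t\|_2^2\le\|W_t\|_1\|s_t\|_\infty$ and $\|m_t\|_1^2\le\|W_t\|_1\|s_t\|_1$. With $P'=P/\sqrt d$, Cauchy–Schwarz gives
$$\operatorname{Av}\|m_t\|_2\lesssim\sqrt{P(1+B+P)},\qquad \frac{\operatorname{Av}\|m_t\|_1}{\sqrt d}\lesssim\sqrt{P'(1+B+P')}.$$
Adding the tracking error (19) proves both bounds. ∎

### B.4 Proof of Corollaries 3.3 and 3.4

The lower bounds in Corollary 3.3 follow from Theorem 3.1. Under Condition D we have $\mathrm{Err}_2\le4\,\mathrm{Err}_1/\sqrt d$. This transfers the dense lower bound to $\mathrm{Err}_1/\sqrt d$, and it transfers the $\ell_1$ upper bound to the dense setting.

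For the upper bounds, put $\kappa=\sqrt{\chi/d}$, so that $\gamma=\kappa/(\mu^2T)$. By Theorem 3.2, it suffices to check its hypotheses and to show $\kappa P\lesssim\mu^2$ and $B\lesssim\mu$. We have
$$\kappa P=\mu^2+\frac{\chi a}{\mu^2Tb}+a\sqrt\chi+\min\{\sqrt{d\chi b},\sqrt{\chi a}\},\qquad B=\frac{\sqrt\chi}{\mu^2T\sqrt{ab}}+\sqrt a+\frac1{\sqrt{aT}}.$$

*Regime 1.* Here $T=d^{2/3}\chi^{4/3}\mu^{-6}$. Substitution gives
$$\frac{\chi a}{\mu^2Tb}=\sqrt{d\chi b}=\mu^2,\qquad \frac{\sqrt\chi}{\mu^2T\sqrt{ab}}=\mu.$$
Since $d^5\chi\le(d^{14/3}\chi^{1/3})^{6/5}\le T^{6/5}$, we also have $bT=T^{1/3}(d^5\chi)^{-1/9}\ge T^{1/5}$.

*Regime 2.* Here $T=\chi^{3/2}\mu^{-7}$. Substitution gives
$$\frac{\chi a}{\mu^2Tb}\le\mu^5,\qquad \sqrt{\chi a}=\mu^2,\qquad \frac{\sqrt\chi}{\mu^2T\sqrt{ab}}=\mu,$$
and $bT=\sqrt\chi\,\mu^{-3}\ge T^{1/3}$.

In both regimes,
$$a\sqrt\chi\le\mu^2,\qquad aT\ge\mu^{-2},\qquad b\le\min\{a,T^{-4/7}\},\qquad \gamma R\sqrt d=a\mu\le1.$$
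Thus Theorem 3.2 applies with $\kappa P\le4\mu^2$ and $B\le3\mu$. This proves Corollary 3.3.

The calculation for Regime 2 did not use $T\le d^{14/3}\chi^{1/3}$. With $\mu_2$ in place of $\mu$, that tuning therefore gives error $O(\mu_2)$ whenever $T\ge\chi^{3/2}$. For $\chi=1$, this is the upper bound of Corollary 3.4. Its lower bounds follow from Theorem 3.1, with $d\ge T^{3/14}$ in the dense setting and $d=\lfloor T^{2/3}\rfloor$ in the general setting. ∎
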